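# A Sharp Step-Size Threshold for FISTA-type Davis–Yin Splitting in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the FISTA-type Davis–Yin splitting method of Roy and Gautam for a sum $f+g+h$ of three convex functions, where $g$ and $h$ are $L_g$- and $L_h$-smooth. We ask which step sizes $\gamma$ and relaxation parameters $\lambda$ give the accelerated objective rate $O(1/k^2)$. When $L_h\le L_g/4$, we show that this rate holds in the worst case if and only if
$$\lambda=1\qquad\text{and}\qquad \gamma L_g\,(4+\gamma L_h)\le 8 .$$
On this whole range, boundary included, the rate holds for the last iterate with an absolute constant, and the iterates converge. Beyond the boundary, the method diverges exponentially on a problem in the plane. For Douglas–Rachford splitting, the range is $\gamma\le 2/L_g$, and no term needs to be quadratic. For an arbitrary ratio $L_h/L_g$, we obtain the bound of FISTA, with the same constant, on a smaller explicit range.

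## 1 Introduction

Models in imaging and statistical learning often combine a regularizer with two smooth terms. This leads to the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x)+h(x).\tag{1}$$
Davis–Yin splitting (DYS) [2] uses the proximal mappings of $f$ and $g$ and the gradient of $h$. Roy and Gautam [1] recently added the FISTA extrapolation to it as follows.

> **Algorithm 1.1 (FISTA-type DYS [1]).** Choose $x_0=w_{-1}$, $\gamma>0$ and $\lambda>0$, and set $t_0=1$. For $k=0,1,\dots$:
> 1. $y_k=\mathrm{prox}_{\gamma g}(x_k)$
> 2. $w_k=\mathrm{prox}_{\gamma f}(2y_k-x_k-\gamma\nabla h(y_k))$
> 3. $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $\beta_k=(t_k-1)/t_{k+1}$
> 4. $z_k=w_k+\beta_k(w_k-w_{k-1})$
> 5. $x_{k+1}=x_k+\lambda(z_k-y_k)$

For $g=0$ and $\lambda=1$, this is FISTA [3]. For $h=0$, it is a form of Douglas–Rachford splitting (DRS) in which only one of the two proximal points is extrapolated. The paper [1] concerns residuals in nonconvex problems. It does not ask whether this placement of the momentum retains the $O(1/k^2)$ rate of FISTA on convex problems, or how long a step the implicit treatment of $g$ allows. We address these two questions.

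The closest earlier result is the fast DRS of Patrinos, Stella and Bemporad [4]. It extrapolates the sequence $\{x_k\}$ and has the rate $O(1/k^2)$ when $g$ is quadratic and $\gamma<1/L_g$. The analysis of the fast alternating direction method of multipliers in [5] also uses a quadratic term. Fast alternating linearization [6] takes steps of at most $1/L$ and needs two smooth terms or a skipping test. Abbaszadehpeivasti and Zamani [7, Conjecture 4] conjecture the accelerated rate for a variant of [4] with nonquadratic $g$ and $\gamma\le 1/L_g$. Other accelerated schemes come from varying step sizes or primal–dual reformulations [2, 8, 9].

One can also apply FISTA, or its optimal refinement [10], to $f+(g+h)$. Thus our subject is the parameter range, rather than the order $1/k^2$ itself. FISTA is unstable on quadratics once $\gamma(L_g+L_h)>4/3$ (see, e.g., [11]). In contrast, Algorithm 1.1 remains accelerated up to $\gamma(L_g+L_h)=2$ when $L_h=0$, and up to about $2.25$ when $L_h=L_g/4$.

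Our proof draws on the multipliers of Zames and Falb [12] and the homotopy argument of Megretski and Rantzer [13]. Such tools were brought to optimization by Lessard, Recht and Packard [14]. Their usual form concerns time-invariant systems and strict frequency inequalities. Here the iteration varies with $k$ and the frequency inequality degenerates at zero, so we prove the required estimates directly.

### Our contributions

- For any ratio $L_h/L_g$, we prove the bound of FISTA on an explicit range of step sizes (Theorem 1).
- For $\gamma L_h\le 9/20$, we prove the rate $O(1/k^2)$ whenever $\gamma L_g(4+\gamma L_h)\le8$ (Theorem 2). The iterates converge in both cases (Theorem 3).
- We show that $\lambda=1$ and $\gamma L_g(4+\gamma L_h)\le 8$ are always necessary. This gives the exact parameter range when $L_h\le L_g/4$ (Theorem 4).

Section 2 collects notation and known facts. Section 3 builds a Lyapunov function from the Davis–Yin envelope. Section 4 extends the rate up to the threshold, and Section 5 proves sharpness.

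## 2 Preliminaries

### 2.1 Notations

We write $\Delta u_k=u_k-u_{k-1}$ and denote the convex conjugate of $\psi$ by $\psi^*$. For a minimizer $x_\star$ of $\varphi$, we set
$$a=\gamma L_g,\qquad b=\gamma L_h,\qquad R=\|x_0-x_\star-\gamma\nabla g(x_\star)\|.$$
The letters $C$ and $\eta$ denote positive absolute constants that may change between lines. In Sections 2–4, the constants in $O(\cdot)$ are absolute as well.

### 2.2 Backgrounds

**Lemma 1** ([18, Theorem 2.1.5]). *If $\psi$ is convex and $L$-smooth, then for all $y,y'$,*
$$\frac1{2L}\|\nabla\psi(y')-\nabla\psi(y)\|^2\le\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle\le\frac L2\|y'-y\|^2 .$$
*In particular, $\|\nabla\psi\|^2\le2L\psi$ if $\min\psi=0$.*

We also use that proximal mappings of closed proper convex functions are nonexpansive. The following facts are immediate from Step 3.

**Lemma 2.** *With $t_{-1}=0$, we have for $k\ge0$*
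$$t_k^2-t_k=t_{k-1}^2,\qquad \tfrac12\le t_{k+1}-t_k\le\tfrac23,\qquad 1-\beta_k=\frac{3}{2t_k}+O(t_k^{-2}).$$

## 3 Davis–Yin Envelope as a Lyapunov Function

**Assumption 1.**
(i) $f$ is proper, closed and convex.
(ii) $g$ and $h$ are convex and are $L_g$- and $L_h$-smooth, respectively.
(iii) $\varphi$ has a minimizer $x_\star$.

In Sections 3 and 4 we take $\lambda=1$ and normalize the problem. Subtract from $g$ and $h$ their linearizations at $x_\star$, and add these to $f$. This shifts $x_k$ by $-\gamma\nabla g(x_\star)$ and leaves $y_k,w_k$ unchanged; the value of $w_{-1}$ is irrelevant because $\beta_0=0$. After a translation, a constant shift of $f$, and multiplication of the functions by $\gamma$, we may assume
$$\gamma=1,\qquad f,g,h\ge0,\qquad f(0)=g(0)=h(0)=0,\qquad R=\|x_0\|.$$
Now $g$ is $a$-smooth and $h$ is $b$-smooth. If $a$ or $b$ is zero, the corresponding function vanishes and all terms containing its gradient are deleted.

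Put $p_k=\nabla g(y_k)$, $q_k=\nabla h(y_k)$, $r_k=y_k-w_k$ and $v_k=\Delta w_k$. Then $s_k:=r_k-p_k-q_k\in\partial f(w_k)$, and the algorithm reads
$$y_{k+1}=\mathrm{prox}_g(z_k+p_k),\quad p_{k+1}=z_k+p_k-y_{k+1},\quad w_{k+1}=\mathrm{prox}_f(y_{k+1}-p_{k+1}-q_{k+1}).\tag{2}$$
With $u_k=w_{k-1}+t_kv_k$, this gives
$$v_k=\beta_{k-1}v_{k-1}-r_k-\Delta p_k,\qquad u_k=u_{k-1}-t_k(r_k+\Delta p_k).\tag{3}$$
The second identity also holds for $k=0$ if we set $p_{-1}=0$ and $u_{-1}=x_0$.

The Davis–Yin envelope [15, 1] at $x_k$ is
$$\Phi_k=f(w_k)+g(y_k)+h(y_k)-\langle p_k+q_k,r_k\rangle+\tfrac12\|r_k\|^2 .$$
We define $E_k=t_k^2\Phi_k+\frac12\|u_k\|^2+t_{k+1}g^*(p_k)$, with $E_{-1}=\frac12R^2$. Since $g^*\ge0$, Lemma 1 gives
$$E_k\ge t_k^2\varphi(w_k)+\tfrac12(1-a-b)t_k^2\|r_k\|^2+\tfrac12\|u_k\|^2.\tag{4}$$

### 3.1 Properties

Let $D^g_{k,l}=g(y_l)-g(y_k)-\langle p_k,y_l-y_k\rangle$. Define $D^h_{k,l}$ and $D^f_{k,l}$ in the same way, using the pairs $(y,q)$ and $(w,s)$. Set
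$$D_k=D^f_{k,k-1}+D^g_{k,k-1}+D^h_{k,k-1},\qquad A_k=f^*(s_k)+g^*(p_k)+h^*(q_k).$$
All six summands are nonnegative. The next estimate holds for every step size.

**Proposition 1 (One-step estimate).** *For $k\ge0$,*
$$E_k-E_{k-1}+\tfrac13t_kA_k\le-t_{k-1}^2\Theta_k,$$
*where the right side is zero for $k=0$, and*
$$\Theta_k=D_k+\langle\Delta p_k,\Delta y_k\rangle+\tfrac12\|\Delta p_k\|^2+\langle2\Delta p_k+\Delta q_k,r_{k-1}\rangle+\tfrac12\|r_{k-1}\|^2 .$$

*Proof.* Let $\ell_k=\Phi_k-\frac12\|r_k\|^2$. The definitions give
$$\ell_k=\langle r_k,w_k\rangle-A_k,\qquad \Delta\ell_k=\langle r_k,v_k\rangle-\langle\Delta p_k+\Delta q_k,r_{k-1}\rangle-D_k .$$
Using $t_ku_k=t_kw_k+t_{k-1}^2v_k$ and (3), we obtain
$$\begin{aligned}
\Delta(t_k^2\ell_k)&=t_k\langle r_k,u_k\rangle-t_kA_k-t_{k-1}^2\big(\langle\Delta p_k+\Delta q_k,r_{k-1}\rangle+D_k\big),\\
\Delta\big(\tfrac12\|u_k\|^2\big)&=-t_k\langle r_k+\Delta p_k,u_k\rangle-\tfrac12t_k^2\|r_k+\Delta p_k\|^2,\\
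t_ku_k&=t_ky_k+t_{k-1}^2(\Delta y_k+r_{k-1})-t_k^2r_k .
\end{aligned}$$
Add the first two identities and substitute the third. Since $t_k\ge t_{k-1}$,
$$\Delta\big(t_k^2\Phi_k+\tfrac12\|u_k\|^2\big)\le-t_kA_k-t_k\langle\Delta p_k,y_k\rangle-t_{k-1}^2\Theta_k .$$
Finally, $y_k\in\partial g^*(p_k)$ gives $\langle\Delta p_k,y_k\rangle\ge g^*(p_k)-g^*(p_{k-1})$, and Lemma 2 gives $(t_{k+1}-t_k)g^*(p_k)\le\frac23t_kA_k$. ∎

For moderate step sizes each $\Theta_k$ is nonnegative, which yields an explicit bound.

**Theorem 1 (FISTA bound).** *Let Assumption 1 hold, $\lambda=1$ and $\frac{4a}{a+3}+b\le1$. Then*
$$\varphi(w_k)-\min\varphi\le\frac{R^2}{2\gamma t_k^2}\le\frac{2R^2}{\gamma(k+2)^2}.$$

*Proof.* By Lemma 1, followed by minimization over $\Delta p_k$ and $\Delta q_k$,
$$\begin{aligned}\Theta_k&\ge\frac{a+3}{2a}\|\Delta p_k\|^2+\frac1{2b}\|\Delta q_k\|^2+\langle2\Delta p_k+\Delta q_k,r_{k-1}\rangle+\frac12\|r_{k-1}\|^2\\&\ge\frac12\Big(1-\frac{4a}{a+3}-b\Big)\|r_{k-1}\|^2\ge0 .\end{aligned}$$
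Hence $E_k\le\frac12R^2$. The hypothesis implies $a\le1$, and then $a+b\le1$. The claim follows from (4). ∎

## 4 FISTA-type DYS up to the Threshold

For longer steps, $\Theta_k$ need not be nonnegative. We bound its weighted sums instead, using convexity inequalities between iterates that are several steps apart. By enlarging $L_g$, we assume throughout this section that
$$0\le b\le\frac9{20},\qquad a=\frac8{4+b},\quad\text{that is,}\quad\frac1a=\frac12+\frac b8 .\tag{5}$$

### 4.1 A Frequency Inequality

For $\sigma\in\mathbb C$ with $|\sigma|=1$, put $\delta=1-\sigma$ and $d=|\delta|^2=\delta+\bar\delta\in[0,4]$. Here $\sigma$ represents the delay by one step, and $\delta$ represents $\Delta$. For $w,p,q\in\mathbb C$, put
$$y=(1-\delta^2)w-\delta p,\qquad s=-\delta^2w-(1+\delta)p-q .$$
These relations express (3) with $\beta_k\equiv1$. Given weights $(m_i^\psi)_{i\in\mathbb Z}$ for $\psi\in\{f,g,h\}$, let $M_\psi=\sum_im_i^\psi(1-\sigma^i)$ and
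$$\Psi=\mathrm{Re}\big[\bar sM_fw+\bar pM_g(y-p/a)+\bar qM_h(y-q/b)\big].$$

**Lemma 3 (Multipliers).** *There are finitely supported nonnegative weights, independent of $b$, with the following properties.*

(i) *$\sum_i i\,m_i^\psi=1$ for each $\psi$.*

(ii) *$\sum_i\frac{i(i-1)}2m_i^\psi$ equals $\frac12,\frac32,\frac12$ for $\psi=f,g,h$, respectively.*

(iii) *$\Psi\le-\eta d^2\big(d|w|^2+|p|^2+|q|^2/b\big)$ for all $\sigma,w,p,q$.*

*Proof.* We first allow infinite support. Take the following weights, with all others zero.

| | $i=-2$ | $i=-1$ | $i=1$ | $i=2$ | $i\ge3$ |
|---|---|---|---|---|---|
| $f$ | $0$ | $1/2$ | $3/2$ | $0$ | $0$ |
| $g$ | $1/5$ | $1/10$ | $41/40$ | $1/80$ | $\frac9{20}2^{-i}$ |
| $h$ | $0$ | $1/10$ | $219/250$ | $16/625$ | $\frac{16}{225}(3/5)^i$ |

Summing the geometric series gives (i), (ii) and
$$M_f=\delta+\frac d2,\qquad M_g=\delta+\frac d2-\frac{\bar\delta^2}5+\frac{\delta^2}{10}-\frac{9\delta^2}{10(1+\delta)},\qquad M_h=\frac{\delta(4-5\delta^2)}{2\sigma(2+3\delta)}.$$
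Using $\bar\delta=-\delta/\sigma$ and $\delta^2=d\delta-d$, we find
$$\begin{aligned}
\mathrm{Re}(\bar\delta^2M_f)&=\frac{d^3}4,&(1-\delta^2)M_g-(1+\bar\delta)M_f&=\frac{d\delta^3}2\Big(\frac45-\bar\delta\Big),\\
\mathrm{Re}\,M_h&=\frac{d(4+7d)}{4+15d},&(1-\delta^2)M_h-M_f&=-\frac{5d\delta^3}{2(2+3\delta)},\\
\mathrm{Re}\,M_g&=\frac{d\,(2+\frac54d-\frac1{10}d^2)}{1+2d},&\mathrm{Re}\big((\delta+\tfrac12)M_g\big)&=\frac{d^2(\frac{11}8+\frac1{10}d+\frac1{10}d^2)}{1+2d}.
\end{aligned}$$
Let $\omega=\delta^3w-d(\frac45-\delta)p$. Substituting these identities and (5) gives
$$\Psi=-\frac14|\omega|^2-\frac{d\,P(d)}{1+2d}|p|^2+\mathrm{Re}(\bar qT)-\frac{\mathrm{Re}\,M_h}b|q|^2,$$
where
$$P(d)=\frac{27}{200}d(9-2d)+b\Big(\frac14+\frac{5d}{32}-\frac{d^2}{80}\Big),\qquad T=\frac{d\,\big((4+d)p-5\omega\big)}{2(2+3\delta)}.$$

The case $d=0$ is trivial. For $d>0$, set $c=bd/(16(4+7d))$ and note that $100c<\frac12$. Completing the square in $q$ and then in $\omega$ gives
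$$-\Psi=\frac{\mathrm{Re}\,M_h}b\Big|q-\frac{bT}{2\,\mathrm{Re}\,M_h}\Big|^2+\frac{1-100c}4\Big|\omega+\frac{20c(4+d)}{1-100c}p\Big|^2+\frac{d^2F(d)\,|p|^2}{(1+2d)(64+(112-100b)d)},$$
where
$$d\,F(d)=P(d)\big(64+(112-100b)d\big)-b(4+d)^2(1+2d).$$
The function $F$ is a quadratic polynomial with negative leading coefficient, and
$$F(0)=\frac{1944}{25}-2b-25b^2,\qquad F(4)=\frac{135}2\Big(\frac{12}{25}-b\Big)\Big(b+\frac{32}{15}\Big).$$
Hence $F\ge\eta$ on $[0,4]$, and the last term of $-\Psi$ controls $d^2|p|^2$. Since $c=O(d)$, the second term then controls $|\omega|^2$, and therefore $d^3|w|^2$. Since $\mathrm{Re}\,M_h\ge d/2$ and $T/\mathrm{Re}\,M_h=O(|p|+|\omega|)$, the first term then controls $d^2|q|^2/b$. This proves (iii).

Finally, delete the weights of $g$ and $h$ beyond a large index. Adjust their positive weights $m_1,\dots,m_4$ to restore the moments $\sum_ii^jm_i$ for $1\le j\le4$. This is an invertible Vandermonde system, and the adjustments tend to zero as the index grows. By Taylor's theorem, $M_g$ and $M_h$ change by $o(1)|\delta|^5$, uniformly in $\sigma$. Thus $\Psi$ changes by $o(1)\,d^2(d|w|^2+|p|^2+|q|^2/b)$, and (iii) persists. ∎

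### 4.2 Convergence Analysis for FISTA-type DYS

An *orbit from time $J\ge0$* is a sequence generated by Step 4 and (2), for $k\ge J$, from any state $(w_{J-1},w_J,p_J)$ with $f(w_J)<\infty$. Proposition 1 holds along it for $k\ge J+2$. Define
$$H_k=\varphi(w_k)+\|v_k\|^2+\|p_k\|^2,\qquad V_k=t_k^2H_k+\|w_k\|^2,\qquad S_n=\max_{J\le k\le n}V_k,$$
and let $\xi_k=(v_k,p_k,q_k/\sqrt b)$ for $k>J$. We first compare these quantities with $E_k$.

**Lemma 4 (Size estimates).** *Along every orbit:*

(i) *$H_{k+1}+\|r_{k+1}\|^2+\|\xi_{k+1}\|^2\le CH_k$ and $V_{k+1}+|E_{k+1}|\le CV_k$.*

(ii) *$E_k+t_k^2\|r_k\|^2\ge0$ and $S_n\le CV_J+C\max_{J<k\le n}\big(E_k+t_k^2\|r_k\|^2\big)$.*

*Proof.* By Lemma 1, $\nabla g(w_k)$ and $\nabla h(w_k)$ are $O(\sqrt{H_k})$. Since $w_k=\mathrm{prox}_g(w_k+\nabla g(w_k))$, the same bound holds for $y_{k+1}-w_k$, and hence for $p_{k+1}$ and $q_{k+1}$. For $\zeta=y_{k+1}-p_{k+1}-q_{k+1}$, we have
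$$f(w_{k+1})+\tfrac12\|w_{k+1}-\zeta\|^2\le f(w_k)+\tfrac12\|w_k-\zeta\|^2\le CH_k .$$
Lemma 1 now bounds $g$ and $h$ at $y_{k+1}$ and $w_{k+1}$ by $CH_k$. Together with $\|q_{k+1}\|^2/b\le2h(y_{k+1})$ and $g^*(p_{k+1})\le\|p_{k+1}\|\|y_{k+1}\|$, this proves (i).

Since $a+b\le\frac52$, inequality (4) gives
$$E_k+t_k^2\|r_k\|^2\ge t_k^2\varphi(w_k)+\tfrac14t_k^2\|r_k\|^2+\tfrac12\|u_k\|^2 .$$
Moreover, $\|p_k\|\le\|\nabla g(w_k)\|+a\|r_k\|$, $t_kv_k=u_k-w_{k-1}$, and
$$w_k=(1-t_k^{-1})w_{k-1}+t_k^{-1}u_k.\tag{6}$$
Thus $\|w_k\|\le\max\{\|w_J\|,\max_{J<l\le k}\|u_l\|\}$, and (ii) follows. ∎

Next we transfer Lemma 3 to the time-varying iteration. Fix an absolute integer $\nu$ that is large compared with the supports of the weights, and put
$$X_k=\max_{|l-k|\le\nu}\|\xi_l\|,\qquad Y_k=\max_{k-\nu<l\le k+\nu}\|\Delta\xi_l\|\le2X_k .$$

**Lemma 5 (Window estimate).** *There is an absolute $K_0$ such that, along every orbit and for $N>K\ge J+K_0$,*
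$$E_N+\frac13\sum_{k=K+1}^Nt_kA_k+\eta Z_N\le C\Big(S_{K+\nu}+\sqrt S\,t_NY_N+t_K^{-1/6}S\Big),\tag{7}$$
*where $S=S_{N+\nu}$ and $Z_N=\sum_{k=K+1}^Nt_k^2\|\Delta^2\xi_k\|^2$.*

*Proof.* By convexity and Lemma 1,
$$I_k:=\sum_i\Big[m_i^fD^f_{k,k-i}+m_i^g\Big(D^g_{k,k-i}-\frac{\|p_k-p_{k-i}\|^2}{2a}\Big)+m_i^h\Big(D^h_{k,k-i}-\frac{\|q_k-q_{k-i}\|^2}{2b}\Big)\Big]\ge0 .$$

**Step 1: reduction to a quadratic form.** Put $G_k=X_kY_k+X_k^2/t_k$. Call two expressions *equivalent* if their difference is $\Delta B_k+O(G_k/t_k)$ with $B_k=O(G_k)$. We show that $\Theta_k-I_k$ is equivalent to a quadratic form $Q_k(\Delta\xi)$ in finitely many neighbouring vectors $\Delta\xi_l$. Its coefficients are absolutely bounded and independent of $k$.

Let $r_k^\circ=-\Delta v_k-\Delta p_k$. By (3) and Lemma 2,
$$r_k-r_k^\circ=O(X_k/t_k),\qquad\Delta r_k-\Delta r_k^\circ=O(Y_k/t_k+X_k/t_k^2).\tag{8}$$
Also $\Delta y=v+\Delta r$ and $\Delta s=\Delta r-\Delta p-\Delta q$. Thus, for $l,l'$ near $k$, each of
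$$\langle\Delta s_l,v_{l'}\rangle,\qquad\langle\Delta p_l,\Delta y_{l'}\rangle,\qquad\langle\Delta q_l,\Delta y_{l'}\rangle\tag{9}$$
is $O(G_k)$. The same holds for $D^\psi_{l,l-1}$, which lies between zero and the corresponding product with $l'=l$. Shifting any of these terms in time therefore gives an equivalent expression.

For $i\ge1$ we have the identities
$$\begin{aligned}D^g_{k,k-i}&=\sum_{j=0}^{i-1}\big(D^g_{k-j,k-j-1}+\langle p_k-p_{k-j},\Delta y_{k-j}\rangle\big),\\ D^g_{k,k+i}&=\sum_{j=1}^{i}\big(-D^g_{k+j,k+j-1}+\langle p_{k+j}-p_k,\Delta y_{k+j}\rangle\big),\end{aligned}$$
and likewise for $f$ and $h$. By Lemma 3(i), the terms $D^\psi_{l,l-1}$ in $\Theta_k-I_k$ cancel after shifting. By Lemma 3(ii), the three types of products (9) occur in $I_k$ with total weights $\frac12,\frac32,\frac12$.

Now replace $r$ by $r^\circ$, which costs $O(G_k/t_k)$ by (8). Each difference $v_{l'}-v_l$ is a signed sum of vectors $\Delta v$, and
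$$\langle\Delta r_k^\circ,v_k\rangle=\Delta\langle r_k^\circ,v_k\rangle-\langle r_{k-1}^\circ,\Delta v_k\rangle .$$
Apart from a quadratic form in $\Delta\xi$, only $\langle\Delta p_k,v_k\rangle$ and $\langle\Delta q_k,v_k\rangle$ remain. Their coefficients are $1+\frac12-\frac32=0$ and $\frac12-\frac12=0$. This proves the reduction.

**Step 2: positivity of the form.** When $r=r^\circ$, Step 1 is an algebraic identity with no error term. Apply it to arbitrary finitely supported sequences $w,p,q$, with $r=r^\circ$, $y=w+r$, $s=r-p-q$, and all function values set to zero. Summation by parts gives
$$\sum_k\Theta_k=\sum_k\big(\langle r_k+\Delta p_k,v_k\rangle+\tfrac12\|r_k+\Delta p_k\|^2\big)=-\tfrac12\sum_k\Delta\|v_k\|^2=0 .$$
Hence $\sum_kQ_k(\Delta\xi)=-\sum_kI_k$. By Parseval's identity, the Fourier symbol of $\sum_kI_k$ in each coordinate is $\Psi$. So the Hermitian symbol of $Q$, evaluated at $(\delta^2w,\delta p,\delta q/\sqrt b)$, equals $-\Psi$. By Lemma 3(iii), this symbol is at least $\eta d$ times the identity. Therefore
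$$\sum_kQ_k(\zeta)\ge\eta\sum_k\|\Delta\zeta_k\|^2\quad\text{for every finitely supported }\zeta.\tag{10}$$

**Step 3: insertion of the weights.** Use (10) with $\zeta_k=t_{k-1}\Delta\xi_k$ for $K<k\le N$, and $\zeta_k=0$ otherwise. Neighbouring weights differ by $O(1)$. Moving them outside $Q_k$ and $\Delta$ costs $O(t_kY_k^2)$ per index, and the truncation costs $O(t_K^2Y_K^2+t_N^2Y_N^2)$. Summing $t_{k-1}^2\Delta B_k$ by parts and using $I_k\ge0$, we get
$$\sum_{k=K+1}^Nt_{k-1}^2\Theta_k\ge\eta Z_N-C\Big(t_K^2G_K+t_N^2G_N+\sum_{k=K}^Nt_kG_k\Big).\tag{11}$$

Lemma 4(i) gives $X_k\le C\sqrt S/t_k$ on this range, and $t_K^2G_K\le CS_{K+\nu}$. Another summation by parts, followed by the Cauchy–Schwarz inequality, gives
$$\sum_{k=K+1}^Nt_k^{4/3}\langle\Delta\xi_k,\xi_k-\xi_{k-1}\rangle\le CS+C\sqrt S\sum_{k=K+1}^Nt_k^{1/3}\|\Delta^2\xi_k\|\le C(S+Z_N).$$
Thus $\sum_{k=K}^Nt_k^{4/3}Y_k^2\le C(S+Z_N)$. Since $\sum_{k\ge K}t_k^{-4/3}\le Ct_K^{-1/3}$, we obtain
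$$\sum_{k=K}^Nt_kG_k\le C\sqrt S\sum_{k=K}^NY_k+\frac{CS}{t_K}\le Ct_K^{-1/6}(S+Z_N).$$
For large $K_0$, this multiple of $Z_N$ is absorbed in (11). Summing Proposition 1 now gives (7). ∎

The right side of (7) still involves the end of the window. The next lemma shows that this leaves only two possibilities for $V_k$: boundedness or exponential growth.

**Lemma 6 (Dichotomy).** *There are absolute constants $C_0\ge1$ and $m\in\mathbb N$ such that every orbit satisfies*
$$S_n\le C_0V_J+\tfrac12S_{n+m}\qquad(n\ge J).$$

*Proof.* Suppose otherwise. Then for each integer $i\ge1$ there are a problem, an orbit and an index $n$ with $S_n>iV_J+\frac12S_{n+i}$. The rescaling $\psi\mapsto\mu^{-2}\psi(\mu\,\cdot)$ lets us assume $S_{n+i}=1$. Thus $S_n>\frac12$, and $V_J\to0$ as $i\to\infty$.

By Lemma 4(i), we can choose $j=j(i)\to\infty$ so slowly that $S_{J+2j}\to0$. Then $n>J+2j$ for large $i$. Put $K=J+j$, so that $t_K\to\infty$. For $K<N\le n+i-\nu$ we have $t_NY_N\le C$, and (8) gives $t_N^2\|r_N\|^2\le Ct_NY_N+o(1)$. Hence (7) yields, uniformly in these $N$,
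$$\big(E_N+t_N^2\|r_N\|^2\big)+\eta Z_N\le Ct_NY_N+o(1).\tag{12}$$
Both terms on the left are nonnegative, so $Z_N\le C$.

Fix an integer $\ell\ge1$. We have
$$\|\Delta\xi_k\|\le\frac{\|\xi_k-\xi_{k-\ell}\|}\ell+\sum_{k-\ell<l\le k}\|\Delta^2\xi_l\| .$$
For large $i$ and $K+j\le N\le n+i-2\nu$, it follows that
$$t_NY_N\le C/\ell+C_\ell\,(Z_{N+\nu}-Z_{N-\nu-\ell})^{1/2}.\tag{13}$$
The sequence $Z$ is nondecreasing and bounded. So for some $N\in[n+\nu,n+i-2\nu]$, the increment in (13) is at most $C_\ell/i$. Using (12) at this $N$ gives $Z_{n+\nu}\le C/\ell+o(1)$. As $\ell$ is arbitrary, $Z_{n+\nu}\to0$.

Now (13) shows that $t_NY_N\to0$ uniformly for $J+2j\le N\le n$. By (12), and by Lemma 4(ii) applied from time $J+2j$, we get $S_n\to0$. This is a contradiction. ∎

It remains to exclude exponential growth. We do this by deforming the problem into one covered by Theorem 1.

**Theorem 2 (Accelerated rate up to the threshold).** *There is an absolute constant $C$ with the following property. If Assumption 1 holds, $\lambda=1$, $\gamma L_h\le9/20$ and $\gamma L_g(4+\gamma L_h)\le8$, then*
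$$\varphi(w_k)-\min\varphi\le\frac{CR^2}{\gamma(k+1)^2},\qquad\|y_k-w_k\|\le\frac{CR}{k+1}\qquad(k\ge0).$$

*Proof.* Keep $a,b$ as in (5). For $0<\tau\le1$, let $\mathcal C_\tau$ be the class of normalized problems in which $g$ is $\tau a$-smooth and $h$ is $\tau b$-smooth. Call $\tau$ *good* if every orbit in $\mathcal C_\tau$, from every time $J$, satisfies $V_k\le4C_0V_J$ for all $k\ge J$.

**A finite-time criterion.** Suppose that, for some $i\ge1$, every orbit in $\mathcal C_\tau$ satisfies
$$S_{J+im}\le2^{i-1}V_J.\tag{14}$$
Applying this from time $n$ gives $S_{n+im}\le2^{i-1}S_n$. Iterating Lemma 6 then gives
$$S_n\le2C_0V_J+2^{-i}S_{n+im}\le2C_0V_J+\tfrac12S_n .$$
Hence $\tau$ is good.

**The value $\tau=\frac14$ is good.** The constants $(a/4,b/4)$ satisfy the hypothesis of Theorem 1. Thus $\Theta_k\ge0$ and $E_k\le E_{J+1}\le CV_J$. With these constants, (4) gives $t_k^2\|r_k\|^2\le6E_k$. By Lemma 4(ii), $S_n\le CV_J$, so (14) holds for large $i$.

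**Continuation.** Fix $i$ with $2^{i-1}\ge9C_0$. Let $\tau$ be good and let $\tau<\tau'\le\min\{1,(1+\varepsilon)\tau\}$, where $0<\varepsilon\le1$. Take an orbit of $(f,g,h)\in\mathcal C_{\tau'}$ and put $\theta=\tau/\tau'$. Mark with tildes the orbit of $(f,\theta g,\theta h)\in\mathcal C_\tau$ from the same state.

We have $y_{k+1}=\mathrm{prox}_{\theta g}(z_k+p_k-(1-\theta)p_{k+1})$. By nonexpansiveness, one step of (2) multiplies the distance between the two states by at most $C$ and adds at most $C\varepsilon(\|p_{k+1}\|+\|q_{k+1}\|)$. Since $im$ is an absolute constant, Lemma 4(i) gives
$$\|w_k-\tilde w_k\|+\|p_k-\tilde p_k\|\le C\varepsilon\sqrt{H_J}\qquad(J\le k\le J+im).$$
For $k>J$, the subgradient $s_k+\nabla(g+h)(w_k)$ of $\varphi$ at $w_k$ has norm at most $C\|r_k\|\le C\sqrt{H_J}$. Therefore
$$\varphi(w_k)\le\varphi(\tilde w_k)+C\varepsilon H_J\le2\tilde\varphi(\tilde w_k)+C\varepsilon H_J .$$
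It follows that $V_k\le2\tilde V_k+C\varepsilon V_J\le(8C_0+C\varepsilon)V_J$ on this range. For a sufficiently small absolute $\varepsilon$, condition (14) holds and $\tau'$ is good.

After finitely many continuations, $\tau=1$ is good. For Algorithm 1.1 we have $\|y_0\|,\|p_0\|\le R$. Comparing $w_0$ with $0$ in the definition of $\mathrm{prox}_f$ then gives $V_0\le CR^2$. Hence $V_k\le CR^2$ for all $k$, and both bounds follow with Lemma 4(i). ∎

The terms $A_k$ also give convergence of the iterates. The last step of the proof follows the arguments of Jang and Ryu [16] and of Boţ, Fadili and Nguyen [17] for Nesterov's method.

**Theorem 3 (Global convergence).** *Under the hypotheses of Theorem 1 or Theorem 2, $\{w_k\}$ converges to a minimizer of $\varphi$.*

*Proof.* In both cases $\{w_k\}$ is bounded and $\sum_kt_kA_k<\infty$. For Theorem 1, this follows from Proposition 1, (4) and (6). For Theorem 2, it follows from $V_k\le CR^2$ and (7). By lower semicontinuity, every cluster point is a minimizer.

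Let $x'$ be any minimizer of the normalized problem. Then $f,g,h$ all vanish at $x'$, so normalizing at $x'$ is only a translation. It replaces $g^*(p_k)$ by $g^*(p_k)-\langle p_k,x'\rangle$. Both quantities are nonnegative and summable against $t_k$. Hence $\sum_kt_k|\langle p_k,x'\rangle|<\infty$, and the same holds for $q_k$ and $s_k$.

By (3), $\langle u_k,x'\rangle$ converges. By (6) and $\sum_k1/t_k=\infty$, so does $\langle w_k,x'\rangle$. For two cluster points $w',w''$, the choices $x'=w'$ and $x'=w''$ give $\|w'-w''\|^2=0$. ∎

## 5 Sharpness of the Parameter Range

We first show that the step-size condition is necessary for every ratio $L_h/L_g$.

**Proposition 2 (Divergence beyond the threshold).** *Let $\lambda=1$ and $a(4+b)>8$. There are a problem on $\mathbb R^2$ satisfying Assumption 1 and a starting point such that*
$$\limsup_{k\to\infty}\big(\varphi(w_k)-\min\varphi\big)^{1/k}>1 .$$

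*Proof.* Scale to $\gamma=1$. For small $\varepsilon>0$, take unit vectors $n_1,n_2$ near $(0,1)$ with first coordinates $\varepsilon$ and $a\varepsilon/2$. Then $c=\langle n_1,n_2\rangle=1+O(\varepsilon^2)$. Let $f$ be the indicator of $\mathbb R\times\{0\}$, and let
$$g=\tfrac a2\langle n_1,\cdot\rangle^2,\qquad h=\tfrac b2\langle n_2,\cdot\rangle^2 .$$
Write $w_k=(\mu_k,0)$, $p_k=\pi_kn_1$ and $\zeta_k=\mu_k+\beta_k\Delta\mu_k$. Then (2) becomes
$$\begin{aligned}(1+a)\pi_{k+1}&=a(\varepsilon\zeta_k+\pi_k),\\ \mu_{k+1}&=\zeta_k-\varepsilon(2\pi_{k+1}-\pi_k)-\frac{ab\varepsilon}2\Big(\frac{a\varepsilon}2\zeta_k-c\,\Delta\pi_{k+1}\Big).\end{aligned}\tag{15}$$
This is a linear recursion for $(\mu_k,\mu_{k-1},\pi_k)\in\mathbb R^3$. Its matrices converge to the matrix $\mathsf A$ obtained by setting $\beta_k=1$.

At $\varepsilon=0$, the eigenvalues of $\mathsf A$ are $1,1,a/(1+a)$. For $\delta$ near zero, $(1-\delta)^{-1}$ is an eigenvalue when
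$$\delta^2+\varepsilon^2(1-\delta^2)\Big[\frac{a(1+\delta-abc\,\delta/2)}{1+a\delta}+\frac{a^2b}4\Big]=0 .$$
Put $\kappa_0=a+a^2b/4$ and $\kappa_1=a(1-a-ab/2)$. The implicit function theorem, applied to $\delta/\varepsilon$, gives the roots
$$\delta=\pm\mathrm i\,\varepsilon\sqrt{\kappa_0}-\tfrac12\varepsilon^2\kappa_1+O(\varepsilon^3).$$
Consequently, for small $\varepsilon$,
$$|1-\delta|^2=1+\varepsilon^2(\kappa_0+\kappa_1)+O(\varepsilon^3)=1+\frac{a\varepsilon^2}4\big(8-a(4+b)\big)+O(\varepsilon^3)<1 .$$
Fix such an $\varepsilon$. Then $\mathsf A$ has an expanding plane and a contracting line. In adapted norms, consider the cone in which the expanding component is at least as large as the contracting one. For all $k$ beyond some $K$, the recursion preserves this cone and multiplies the norm of the expanding component by at least a fixed factor greater than one.

For small $\varepsilon$, the linear maps $x_0\mapsto(\mu_0,\pi_0)$ and $(\zeta_k,\pi_k)\mapsto(\mu_{k+1},\pi_{k+1})$ are invertible. Since $\zeta_0=\mu_0$ and $\beta_k>0$ for $k\ge1$, the states reachable at time $K$ form a plane in $\mathbb R^3$. This plane meets the expanding plane in a nonzero vector, whose orbit grows exponentially. The first equation in (15) is a stable recursion for $\pi_k$, so $\limsup|\mu_k|^{1/k}>1$. Finally, $\varphi(w_k)=\frac12\kappa_0\varepsilon^2\mu_k^2$ and $\min\varphi=0$. ∎

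Next we show that any relaxation destroys the accelerated rate.

**Proposition 3 (Necessity of $\lambda=1$).** *Let $\gamma>0$, $g=h=0$ on $\mathbb R$, and $x_0=1$.*

(i) *If $\lambda>1$, there is a strongly convex quadratic $f$ for which $\{w_k\}$ is unbounded.*

(ii) *If $\lambda<1$, then for each $k$ there is a convex $f$ with $R=1$ and $\varphi(w_k)-\min\varphi\ge\frac{1-\lambda}{4\gamma(k+1)}$.*

*Proof.* (i) Take $f(x)=\varepsilon x^2/2$ and put $\kappa=1/(1+\gamma\varepsilon)$. Then $w_k=\kappa x_k$, and the recursion for $x_k$ has the limiting characteristic polynomial
$$\mu^2-(1-\lambda+2\lambda\kappa)\mu+\lambda\kappa .$$
At $\kappa=1$ its roots are $1$ and $\lambda$. Its value at $\mu=1$ is $\lambda(1-\kappa)>0$, so both roots exceed one for small $\varepsilon$. The transition matrices are invertible for $k\ge1$, and they eventually expand a fixed norm by a factor bounded away from one. Hence the orbit is unbounded.

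(ii) Take $f(x)=\varepsilon|x|/\gamma$ with $\varepsilon=\frac{1-\lambda}{2(k+1)}$. As long as $x_j\ge\varepsilon$, we have $w_j=x_j-\varepsilon$ and, by induction,
$$0\le x_j-x_{j+1}=\lambda\varepsilon+\lambda\beta_j(w_{j-1}-w_j)\le\frac{\lambda\varepsilon}{1-\lambda}.$$
Thus $w_j\ge1-(j+1)\varepsilon/(1-\lambda)\ge\frac12$ for all $j\le k$. ∎

**Remark 1.** For $g=h=0$, the parameter conditions in [1, Theorems 2–4] admit every $\lambda\in(1,2)$. By Proposition 3(i), those convergence statements need a further restriction on $\lambda$. None of them is used here.

Call $(\gamma,\lambda)$ *accelerating* for $(L_g,L_h)$ if there is a constant $\Gamma$ such that $\varphi(w_k)-\min\varphi\le\Gamma R^2/(k+1)^2$ for all $k$, all dimensions, all problems satisfying Assumption 1, and all starting points.

**Theorem 4 (Exact parameter range).** *Let $L_h\le L_g/4$. Then $(\gamma,\lambda)$ is accelerating if and only if*
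$$\lambda=1\qquad\text{and}\qquad\gamma L_g(4+\gamma L_h)\le8 .$$
*In particular, for $h=0$, the conditions are $\lambda=1$ and $\gamma L_g\le2$.*

*Proof.* Necessity follows from Propositions 2 and 3. Conversely, $4b\le a$ and $a(4+b)\le8$ give $b(4+b)\le2$. Hence $b\le\sqrt6-2<9/20$, and Theorem 2 applies. ∎

## 6 Conclusion

Extrapolating only the second proximal point of DYS gives the accelerated rate for general smooth convex $g$ and $h$. When $L_h\le L_g/4$, the admissible parameters are exactly $\lambda=1$ and $\gamma L_g(4+\gamma L_h)\le8$.

Two questions remain open. We have not computed the absolute constant in Theorem 2. For $L_h>L_g/4$, our necessary and sufficient conditions do not coincide, and the exact range is not determined here.
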